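# Sequential Deconvolution: Minimax Rates on Arbitrary Sets and a Transition at Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Measurement error can be reduced by measuring the same unit again. We ask when $N$ noisy readings, allocated sequentially among an unlimited supply of units, give the same rate of convergence as $N$ exact observations. The target is a density of known Hölder smoothness on $\mathbb R^d$, or one of its derivatives, and the risk is the largest pointwise mean squared error over a given subset $\Gamma$ of the unit cube. We determine the minimax risk up to constants for every $\Gamma$, every dimension and every noise level $\sigma\le1$. The lower bound holds for known normal errors. The upper bound needs only conditionally i.i.d. unbiased readings with a known variance bound. At a fixed noise level, the error-free rate is attainable if and only if an explicit integral attached to $\Gamma$ converges. For regular sets this means codimension greater than two, and codimension two costs a factor of order $\log N\log\log N$ in sample size. In dimensions three and higher, a nondegenerate mode of a density with smoothness above two can also be estimated at the error-free rate.

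*Key words and phrases.* Deconvolution, minimax risk, noise level, repeated measurements, sequential design, tests of power one.

## 1. Introduction

A density is hard to recover from data with additive errors. For normal errors of fixed variance, the best rate of convergence over a Hölder class is a power of $\log n$ (Carroll and Hall (1988), Fan (1991)). Fan (1990) proved this for global losses and then asked how much noise can be tolerated before deconvolution falls behind ordinary density estimation. For a density on the line with $m$ derivatives, a noise level $\sigma=O(n^{-1/(2m+1)})$ is harmless. Later work on vanishing noise includes van Es and Gugushvili (2008) and Durot and Mukherjee (2024).

Noise is commonly made small by repeating measurements, and then the repetitions should be counted. We therefore put Fan's question in the following form. *Given $N$ readings in all, when can one do as well as with $N$ exact observations?*

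Units $i=1,2,\ldots$ carry unobserved i.i.d. probability laws $U_i$ on $\mathbb R^d$. The mean $X_i$ of $U_i$ has the unknown density $f$. Given these laws, all readings are independent, and the readings $Y_{i1},Y_{i2},\ldots$ of unit $i$ have law $U_i$. We assume

$$\int|y-X_i|^2\,dU_i(y)\le d\sigma^2\quad\text{almost surely},\tag{1.1}$$

where $\sigma\in(0,1]$ is known and may depend on $N$. The error law is otherwise unknown. It may vary between units and depend on $X_i$. The *normal model* is the case $U_i=N(X_i,\sigma^2I)$.

A *design* takes at most $N$ readings. At each step it chooses a new unit or an old one, using the earlier readings and an independent randomization. It is *nonsequential* if its choices do not depend on the readings.

The answer depends on the set $\Gamma$ where $f$ is wanted. This might be a point, a curve, a cross-section or a whole region. A unit at distance $r$ from $\Gamma$ can be dismissed after roughly $\sigma^2/r^2$ readings, and $r^{-2}$ is integrable around a surface of codimension greater than two. A unit near $\Gamma$, however, must escape dismissal at every scale, and this has a further cost. We determine the total cost for every $\Gamma$. One consequence is that in three or more dimensions, errors of fixed size do not change the rate for estimating a density at a point. Nonsequential designs, in contrast, never tolerate more noise than the $d$-dimensional form of Fan's level.

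Deconvolution with a few replicates per unit was studied by Delaigle, Hall and Meister (2008), and density estimation under a simulation budget by Steckley et al. (2016). The idea of re-measuring units that appear close to a threshold comes from nested simulation; see Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019). Lower bounds for sequential estimation of particular functionals of scalar means were given by Lee and Valiant (2021) and Wang et al. (2022). The preprint [20] considers model (1.1) for scalar means under Wasserstein loss, where a preassigned design is already optimal. The preprints [21, 22] study adaptive allocation for other targets. To our knowledge, the rate for an arbitrary set and the transition at codimension two are new.

Section 2 gives the optimal rates. Section 3 finds the admissible noise levels, and Section 4 treats the mode, whose location is not known in advance. Section 5 contains further remarks, and Section 6 the proofs.

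## 2. Optimal Rates on an Arbitrary Set

Fix $m,B>0$. Let $\mathcal C_{m,B}$ consist of the densities on $\mathbb R^d$ whose derivatives of orders $0,\ldots,\lceil m\rceil-1$ are bounded by $B$, those of the highest order being Hölder continuous with exponent $m-\lceil m\rceil+1$ and constant $B$. Fix a multi-index $\alpha$ with $|\alpha|<m$ and a nonempty set $\Gamma\subset[0,1)^d$. The risk of an estimator $\hat g$ is

$$\mathcal R(\hat g,f)=\sup_{x\in\Gamma}E\big(\hat g(x)-D^\alpha f(x)\big)^2 .$$

With $N$ exact observations the minimax risk has the *ordinary rate* $N^{-2(m-|\alpha|)/(2m+d)}$ (Stone (1980)). Unless stated otherwise, the positive constants $c,C,N_0$ depend only on $m,B,d$. In particular, they do not depend on $\Gamma$ or $\sigma$.

Let $\mathcal T_J$ be the collection of half-open dyadic cubes $Q\subset[0,1)^d$ that meet $\Gamma$ and have side $\ell_Q\ge2^{-J}$. For $Q\in\mathcal T_J$ put

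$$w_Q=\ell_Q^{\,d-2},\qquad W_Q=\sum_{R\in\mathcal T_J,\ R\subseteq Q}w_R,\qquad \lambda_Q=1+\log\frac{W_Q}{w_Q},$$

and define

$$\mathcal E_J(\Gamma)=\int_{[0,1)^d}\ \max_{Q\in\mathcal T_J:\ y\in Q}\ \frac{\lambda_Q}{\ell_Q^2}\ dy.\tag{2.1}$$

This quantity is nondecreasing in $J$. The bandwidth is $h_N=2^{-J}$, where $J$ is the least nonnegative integer such that

$$N2^{-J(2m+d)}\le1+\sigma^2\mathcal E_J(\Gamma).\tag{2.2}$$

The right side of (2.2) is, up to constants, the number of readings that must be paid for one exact observation. We begin with the lower bound.

**Theorem 1.** *In the normal model, for $N\ge N_0$, every design and every estimator satisfy*

$$\sup_{f\in\mathcal C_{m,B}}\mathcal R(\hat g,f)\ge c\,h_N^{2(m-|\alpha|)}.$$

The proof first reduces a design to a stopping rule for one unit, as in Lee and Valiant (2021). If that rule is informative at every point of $\Gamma$, restarting it on the same unit produces a sequential test that rarely rejects $\Gamma$. We then show that every such test has average length at least $c(1+\sigma^2\mathcal E_J)$. This last step is an integrated analogue, for an arbitrary null set, of the iterated logarithm bound of Farrell (1964).

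The same rate is attained without knowledge of the error law.

**Theorem 2.** *For $N\ge N_0$ there are a design and an estimator, depending only on $N,\Gamma,\sigma,m,B,\alpha$, such that*

$$\mathcal R(\hat g,f)\le C\,h_N^{2(m-|\alpha|)}$$

*for every $f\in\mathcal C_{m,B}$ and every distribution of the units that satisfies (1.1).*

Each unit is screened at finer and finer scales. A unit that fails a stage is kept with probability $1/8$, and its weight is then multiplied by 8. This is the Russian roulette of Monte Carlo practice, and it makes the screening unbiased for every error law. Each surviving unit supplies a nearly unbiased estimate of its term in an ordinary kernel estimator.

**Remark 1.** The logarithm in (2.1) comes from sharing a fixed probability of wrongful dismissal among the cubes according to their cost. For a single chain of scales, this principle underlies the gap entropy of Chen, Li and Qiao (2017). Here it must hold along every branch of a tree at once.

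## 3. How Large Can the Noise Level Be?

Write $\mathcal E(\Gamma)=\lim_J\mathcal E_J(\Gamma)$. We call $\Gamma$ *regular of dimension $s$* if there is a constant $C_\Gamma$ such that, for all $j\ge0$:

- at least $2^{js}/C_\Gamma$ dyadic cubes of side $2^{-j}$ meet $\Gamma$;
- each dyadic cube $Q\subset[0,1)^d$ contains at most $C_\Gamma2^{js}$ dyadic cubes of side $2^{-j}\ell_Q$ that meet $\Gamma$.

Finite sets, compact smooth submanifolds, cubes and Ahlfors regular fractals are regular. By Theorems 1 and 2, the next result applies both to the normal model and to the whole of model (1.1).

**Theorem 3.** *(a) The minimax risk has the ordinary rate if and only if $\sigma^2\mathcal E_{J^*}(\Gamma)=O(1)$, where $J^*=\lceil(\log_2N)/(2m+d)\rceil$.*

*(b) For fixed $\sigma$, this happens if and only if $\mathcal E(\Gamma)<\infty$. That condition holds when the upper box dimension of $\Gamma$ is less than $d-2$, and fails when it is greater than $d-2$.*

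*(c) If $\Gamma$ is regular of dimension $s$, the bandwidth and the admissible noise levels are as follows, with constants that also depend on $s$ and $C_\Gamma$.*

| Dimension | Order of $h_N$ | Ordinary rate if and only if |
|---|---|---|
| $s<d-2$ | $N^{-1/(2m+d)}$ | always |
| $s=d-2$ | $\big\{(1+\sigma^2\log N\log\log N)/N\big\}^{1/(2m+d)}$ | $\sigma^2=O\big(1/(\log N\log\log N)\big)$ |
| $s>d-2$ | $N^{-1/(2m+d)}+(\sigma^2/N)^{1/(2m+s+2)}$ | $\sigma^2=O\big(N^{-(s+2-d)/(2m+d)}\big)$ |

For an interval on the line the condition is $\sigma=O(N^{-1/(2m+1)})$, so no design improves Fan's level there. For a point in the plane, or a curve in space, the noise need only decrease logarithmically. For a point in space it need not decrease at all.

These gains require sequential allocation.

**Theorem 4.** *Among nonsequential designs, for every nonempty $\Gamma\subset[0,1)^d$, the minimax risk is of order $\bar h_N^{2(m-|\alpha|)}$, where*

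$$\bar h_N=\max\big\{N^{-1/(2m+d)},\ (\sigma^2/N)^{1/(2m+d+2)}\big\}.$$

*This holds in the normal model and in model (1.1). Thus such designs attain the ordinary rate if and only if $\sigma=O(N^{-1/(2m+d)})$.*

## 4. Estimating the Mode

The point of interest can sometimes be learned along the way. Let $m>2$ and $\kappa>0$. Let $\mathcal M_\kappa$ consist of those $f\in\mathcal C_{m,B}$ for which some $\mu_f\in[1/4,3/4]^d$ satisfies

$$f(x)\le f(\mu_f)-\kappa\min(|x-\mu_f|^2,1)\quad\text{for all }x.$$

Let $h_N$ be the bandwidth (2.2) for a single point. It does not depend on the point, and its order is given by the table with $s=0$.

**Theorem 5.** *There are a design and an estimator with $|\hat\mu-\mu_f|=O_P(h_N^{m-1})$, uniformly over $\mathcal M_\kappa$ and model (1.1). Conversely, if $\kappa$ is small enough, then in the normal model every design and estimator satisfy*

$$\sup_{f\in\mathcal M_\kappa}P\big(|\hat\mu-\mu_f|\ge ch_N^{m-1}\big)\ge c\qquad(N\ge N_0).$$

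For $d\ge3$ the rate is $N^{-(m-1)/(2m+d)}$, which is the optimal rate for exact observations (Tsybakov (1990)).

## 5. Further Remarks

**Remark 2.** When $\mathcal E(\Gamma)<\infty$, the design uses a bounded number of readings per unit on average. A few units are measured very many times, however, so it matters that the readings remain unbiased and conditionally independent. We have not optimized the constants, and we do not treat adaptation to unknown $m$ or $\sigma$.

**Remark 3.** Integrating the bound of Theorem 2 gives the same upper bound for the squared $L_2$ loss with any probability weight on $\Gamma$. The lower bound is proved for the risk $\mathcal R$ only.

## 6. Proofs

### 6.1. Preliminaries

Put $W=\sum_{Q\in\mathcal T_J}w_Q$. Since $W=\int\sum_{Q\ni y}\ell_Q^{-2}\,dy$ and the inner sum is geometric,

$$W\le\tfrac43\mathcal E_J.\tag{6.1}$$

Passing from $J$ to $J+1$ multiplies each $W_Q$ by at most 5, and hence each $\lambda_Q$ by at most 3. For a new cube, $\lambda_Q/\ell_Q^2$ is four times the old value for its parent. Therefore

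$$\mathcal E_0=1,\qquad\mathcal E_J\le\mathcal E_{J+1}\le4\mathcal E_J.\tag{6.2}$$

Now let $J$ be given by (2.2), and write

$$h=2^{-J},\qquad\Lambda=1+\sigma^2\mathcal E_J,\qquad n_*=\lceil\sigma^2/h^2\rceil.$$

We have $h^{d-2}\le\mathcal E_J\le h^{-2}$. Together with (6.2) and the minimality of $J$, this gives for $N\ge3$

$$Nh^{2m+d}\le\Lambda\le CNh^{2m+d},\qquad\sigma^2\le CNh^{2m+2},\qquad cN^{-\frac1{2m+d}}\le h\le CN^{-\frac1{2m+d+2}}.\tag{6.3}$$

All cubes in Sections 6.2 and 6.3 belong to $\mathcal T_J$.

### 6.2. Proof of Theorem 1

Let $P_y$ denote the law of a sequence of independent $N(y,\sigma^2I)$ readings. Stopping times may use an independent randomization and may take the value 0.

**Lemma 1.** *Let $T\le n_*$ be a stopping time. Suppose that for every $x\in\Gamma$ there is a point $x'$ with $|x'-x|\le h$ and $P_{x'}(T<n_*)\le1/10$. Then*

$$\int_{[0,1)^d}E_yT\,dy\ge c\Lambda.$$

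*Proof.* The function $t(y)=E_yT$ is continuous. Let $y_Q$ minimize it on the closure of $Q$, and put

$$u_Q=\ell_Q^2\,t(y_Q)/\sigma^2,\qquad D=\sqrt d+1,\qquad a=(5D)^{-2}.$$

Fix $x\in\Gamma$ and a cube $Q\ni x$. Then $|y_Q-x'|\le D\ell_Q$.

*Step 1: each scale has a minimum cost.* The total variation distance between the laws of $k$ readings under $P_y$ and $P_{x'}$ is at most $\sqrt k\,|y-x'|/(2\sigma)$. Since $a\sigma^2/\ell_Q^2<n_*$,

$$P_{y_Q}\big(T\le a\sigma^2/\ell_Q^2\big)\le\tfrac1{10}+\tfrac1{10}.\tag{6.4}$$

Hence $t\ge\frac45\max(1,a\sigma^2/\ell_Q^2)$ on $Q$. This holds for every cube, so

$$1+\sigma^2W\le C\int_{[0,1)^d}t(y)\,dy.\tag{6.5}$$

*Step 2: few scales on a branch can be cheap.* Let

$$A_Q=\{a<T\ell_Q^2/\sigma^2\le4u_Q\}.$$

By (6.4) and Markov's inequality, $P_{y_Q}(A_Q)\ge1/2$. The event depends on at most $4t(y_Q)$ readings. The likelihood ratio of $k$ readings has second moment $\exp(k|y_Q-x'|^2/\sigma^2)$ under $P_{x'}$. The Cauchy–Schwarz inequality therefore gives

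$$P_{x'}(A_Q)\ge\tfrac14\exp(-4D^2u_Q).$$

On the other hand, on every sample path,

$$\sum_{Q\ni x}\frac{1_{A_Q}}{u_Q}\le\sum_{Q\ni x:\ T\ell_Q^2>a\sigma^2}\frac{4\sigma^2}{T\ell_Q^2}\le\frac{16}{3a}.$$

Take expectations under $P_{x'}$ and use $1/u\ge e^{-u}$. With $\beta=4D^2+1$,

$$\sum_{Q\ni x}e^{-\beta u_Q}\le C\qquad(x\in\Gamma).\tag{6.6}$$

*Step 3: summation over the tree.* Each cube $R$ contains a point of $\Gamma$, so (6.6) gives $\sum_{Q\supseteq R}e^{-\beta u_Q}\le C$. Multiplying by $w_R$ and summing over $R$ yields

$$\sum_QW_Qe^{-\beta u_Q}\le CW.$$

The inequality $1+\log z\le z$ gives $\lambda_Q\le\beta u_Q+(W_Q/w_Q)e^{-\beta u_Q}$. Consequently,

$$\max_{Q\ni y}\frac{\lambda_Q}{\ell_Q^2}\le\frac{\beta t(y)}{\sigma^2}+\sum_{Q\ni y}\frac{W_Q}{\ell_Q^{\,d}}e^{-\beta u_Q}.$$

Integrating, we get $\sigma^2\mathcal E_J\le\beta\int t+C\sigma^2W$. Now apply (6.5). ∎

**The alternatives.** Let $f_0$ be a spherical normal density centered at the center of the unit cube. Choose its variance at least 1 and so large that $f_0\in\mathcal C_{m,B/2}$. Choose a smooth $\omega_0$, supported in the unit ball, such that $\omega=\partial_1^2\omega_0$ satisfies $D^\alpha\omega(0)=1$. For $x\in\Gamma$ put

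$$\omega_x(y)=\omega\big((y-x)/h\big),\qquad f_x=f_0+\epsilon h^m\omega_x.$$

For a small constant $\epsilon$, we have $f_x\in\mathcal C_{m,B}$ and $|f_x/f_0-1|\le1/2$.

For one unit drawn from $f_0$, define the martingale

$$M_k=E\big[\omega_x(X)/f_0(X)\mid Y_1,\ldots,Y_k\big],\qquad M_0=0.$$

For $k\ge1$, the posterior density $q_k$ of $X$ is spherical normal with variance at least $\sigma^2/(2k)$. Two integrations by parts give

$$|M_k|\le Ch^2\int_{|y-x|\le h}\big|\partial_1^2(q_k/f_0)\big|\,dy\le Ch^2k/\sigma^2.$$

Also $|M_k|\le C\,P(|X-x|\le h\mid Y_1,\ldots,Y_k)\le C$. Combining these bounds,

$$M_k^2\le C\min(1,k/n_*)\,P\big(|X-x|\le h\mid Y_1,\ldots,Y_k\big).\tag{6.7}$$

**Reduction to one unit.** Fix a design and label the units in order of first use. Let $\tau_i$ be the number of readings of unit $i$, for $1\le i\le N$. Given the randomization and the complete sequences of readings of the other units, $\tau_i$ is a stopping time for unit $i$. Indeed, whether its $(k+1)$st reading is ever requested is determined by its first $k$ readings.

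Choose $i$ uniformly from $\{1,\ldots,N\}$, and regard the other units, drawn from $f_0$, as additional randomization. This defines a stopping time $\tau\le N$ for a single unit, with $E_{f_0}\tau\le1$. Put

$$\pi(y)=E_y\min(1,\tau/n_*).$$

The likelihood ratio of the whole experiment, for $f_x$ against $f_0$, is $\prod_i(1+\epsilon h^mM_{i,\tau_i})$. We have $E_{f_0}M_\tau=0$, and $-\log(1+z)\le-z+z^2$ for $|z|\le1/2$. By (6.7), the Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_{f_0},P_{f_x})\le N\epsilon^2h^{2m}E_{f_0}M_\tau^2\le CNh^{2m+d}\max_{|y-x|\le h}\pi(y).\tag{6.8}$$

**Restarting.** Let $p=\inf_{x\in\Gamma}\max_{|y-x|\le h}\pi(y)$. We claim that $p\le C/\Lambda$, and may suppose $p>0$.

Run $\lceil3/p\rceil$ independent copies of $\tau$ on successive fresh readings of the same unit. After a copy that used $k$ readings, toss a coin with success probability $\min(1,k/n_*)$. At the first success, or once $n_*$ readings have been used, set $T=n_*$. If neither occurs, let $T$ be the total number of readings used. Then

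$$P_y(T<n_*)\le(1-\pi(y))^{3/p},\qquad E_yT\le2\lceil3/p\rceil E_y\tau.$$

Since $e^{-3}<1/10$, Lemma 1 applies. As $f_0$ is bounded below on the unit cube, it gives $c\Lambda\le(C/p)E_{f_0}\tau\le C/p$. This proves the claim.

By (6.3) and (6.8), some $x\in\Gamma$ has $\mathrm{KL}(P_{f_0},P_{f_x})\le C$. The values of $D^\alpha f_0$ and $D^\alpha f_x$ at $x$ differ by $\epsilon h^{m-|\alpha|}$. Any test between two laws with divergence at most $C$ has an error probability of at least $e^{-C}/4$ under one of them (Tsybakov (2009), Theorem 2.2). The theorem follows. ∎

### 6.3. Proof of Theorem 2

Write $P_U$ and $E_U$ for probability and expectation given a unit with law $U$ and mean $X$. The first lemma uses the construction of Devroye, Lerasle, Lugosi and Oliveira (2016).

**Lemma 2.** *Let $c_0=(\log2)/(128d)$. From $n$ readings one can compute $\hat X$ such that, for all $r\ge0$,*

$$P_U(|\hat X-X|\ge r)\le4e^{-c_0nr^2/\sigma^2}+4e^{-c_0n}.$$

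*Proof.* For each $k\le n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ readings. Let $B_k$ be the set of points within $\rho_k=4\sigma\sqrt{2dk/n}$ of more than half of the block means. Its diameter is at most $2\rho_k$. By Chebyshev's inequality, a block mean is farther than $\rho_k$ from $X$ with probability at most $1/16$. Hence $P_U(X\notin B_k)\le2^k16^{-k/2}=2^{-k}$.

Take the least $k$ for which $B_k\cap\cdots\cap B_n$ is nonempty, and let $\hat X$ be the lexicographically least point of this compact set. If there is no such $k$, put $\hat X=0$. Then $P_U(|\hat X-X|>2\rho_k)\le2^{1-k}$ for every $k\le n$, which implies the assertion. ∎

The next lemma uses a randomized telescoping sum, as in Rhee and Glynn (2015) and Blanchet and Glynn (2015). Expanding about a median allows us to work with two moments only.

**Lemma 3.** *Let $G$ be smooth with compact support, and let $H\ge\max(1,\sigma^2/h^2)$. One can draw a number $\nu\le CH$, independently of the unit and with $E\nu\le Cn_*$, and compute from $\nu$ readings a function $V$ such that for all $x$,*

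$$\Big|E_UV(x)-G\Big(\frac{x-X}h\Big)\Big|\le C\rho^{-d-2}\frac{\sigma^2}{Hh^2},\qquad E_UV(x)^2\le C\rho^{-2d-4}.$$

*Here $\rho=1+|X-x|/h$, and $C$ may depend on $G$.*

*Proof.* Let $n_k=2^kn_*$, and let $L\ge0$ be the least integer with $n_L\ge H$. Let $Z_k$ be the coordinatewise median of $2q+1$ independent means of $n_k$ readings each, where $q=d+4$. A coordinate of $Z_k-X$ exceeds $z\sigma/\sqrt{n_k}$ in absolute value with probability at most $Cz^{-2q-2}$. Thus

$$E_U|Z_k-X|^b\le C(\sigma^2/n_k)^{b/2}\qquad(0\le b\le2d+8).$$

Put $g(y)=G((x-y)/h)$ and $g_k(y)=g(Z_k)+\nabla g(Z_k)\cdot(y-Z_k)$, with $g_{-1}=0$. We have

$$|\nabla^2g(z)|\le Ch^{-2}\rho^{-d-2}(1+|z-X|/h)^{d+2}.$$

With $\xi=|Z_k-X|/h$, Taylor's formula gives

$$\big|g_k(y)-g(X)-\nabla g(X)\cdot(y-X)\big|\le C\rho^{-d-2}(1+\xi)^{d+2}\,\xi\,\big(\xi+|y-X|/h\big).\tag{6.9}$$

If $y$ is $X$, or a mean of at least $n_k$ further readings, the right side has $L_2(P_U)$ norm at most

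$$C\rho^{-d-2}\sigma^2/(n_kh^2)\le C\rho^{-d-2}2^{-k}.$$

Draw $k\in\{0,\ldots,L\}$ with probability $p_k$ proportional to $2^{-3k/2}$. From disjoint readings compute $Z_k$, a mean $\bar Y$ of $n_k$ readings, and $Z_{k-1}$ if $k\ge1$. Set

$$V(x)=\big(g_k(\bar Y)-g_{k-1}(\bar Y)\big)/p_k.$$

The bounds on $\nu$ follow from $n_L\le2H$ and $\sum p_k2^k\le C$. Since each $g_k$ is affine, the expectation telescopes to $E_UV(x)=E_Ug_L(X)$, and (6.9) gives the bias bound. Finally, $E_UV(x)^2\le C\rho^{-2d-4}\sum_k4^{-k}/p_k$. For $k\ge1$ this uses (6.9) twice. For $k=0$ it also uses $|g(X)|+h|\nabla g(X)|\le C\rho^{-d-2}$. ∎

**The screening rule.** Define

$$S_Q=\sum_{R\supseteq Q}\frac{w_R}{W_R},\qquad v_Q=\lambda_Q+S_Q,\qquad\varphi(y)=\frac8{c_0}\max_{Q\ni y}\frac{v_Q}{\ell_Q^2}.$$

Along the chain of cubes containing a point, $S_Q$ increases by the steps $w_Q/W_Q$. Hence

$$\sum_{Q\ni x}e^{-v_Q}\le\sum_{Q\ni x}\frac{w_Q}{W_Q}e^{-S_Q}\le\int_0^\infty e^{-z}dz=1.\tag{6.10}$$

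Changing the order of summation gives $\sum_Qw_QS_Q=W$. By (6.1),

$$\int\varphi\le\frac8{c_0}(\mathcal E_J+W)\le C\mathcal E_J.\tag{6.11}$$

There is a stage for each $j\ge0$ with $r_j=\sigma2^{-j}\ge h$, and no stage if $\sigma<h$. Call $Q$ *active* at stage $j$ if $\ell_Q^2\le(8/c_0)v_Qr_j^2$. Every cube of side at most $r_j$ is active. The maximal active cubes therefore cover $\Gamma$, are disjoint, and have sides greater than $r_j/2$. Their union is $\{\sigma^2\varphi\ge4^j\}$.

At stage $j$, compute the estimate $\hat X_j$ of Lemma 2 from $4^j$ fresh readings. The unit *passes* if $\hat X_j$ lies within distance $3\ell_Q$ of some maximal active cube $Q$. A unit that passes goes on. A unit that fails goes on with probability $1/8$, and its weight, initially 1, is multiplied by 8. Otherwise it is dropped and given weight 0. Let $\Omega$ be the final weight. A unit that gets through all stages receives the $\nu$ further readings of Lemma 3.

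**Lemma 4.** *The number of readings of a unit is at most $CH$, and its expectation is at most $C\Lambda$. Moreover $E_U\Omega=1$, and $E_U\Omega^2\le C(1+|X-x|/h)^3$ for every $x\in\Gamma$.*

*Proof.* Imagine the readings and coins for all stages drawn in advance. Given $U$, the stages are independent. The bound $CH$ holds because $4^j\le\sigma^2/h^2$ at every stage.

Let $\pi_j$ be the unconditional probability of passing stage $j$. Passing requires $|\hat X_j-X|\ge\min_Q(\operatorname{dist}(X,Q)-3\ell_Q)_+$, where $Q$ ranges over the maximal active cubes. By Lemma 2, $f\le B$ and $\ell_Q>r_j/2$,

$$\begin{aligned}\pi_j&\le4e^{-c_04^j}+4B\sum_Q\int\exp\big\{-c_0(\operatorname{dist}(y,Q)-3\ell_Q)_+^2/r_j^2\big\}\,dy\\&\le4e^{-c_04^j}+C\,\big|\{\sigma^2\varphi\ge4^j\}\big|.\end{aligned}$$

Thus $\sum_j4^j\pi_j\le C+C\sigma^2\int\varphi\le C\Lambda$, by (6.11).

By considering the last stage passed, we see that a unit gets through stage $j$ with probability at most $8^{-j-1}+\sum_{i\le j}8^{i-j}\pi_i$. Its next step has expected cost at most $C4^j$, also when $j$ is the last stage. The first step has bounded expected cost. The expected total is therefore at most $C(1+\sum_i4^i\pi_i)\le C\Lambda$.

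Clearly $E_U\Omega=1$, and

$$E_U\Omega^2=\prod_j\big\{1+7P_U(\text{fail at stage }j)\big\}.$$

The stages with $r_j<|X-x|$ contribute a factor of at most $8(1+|X-x|/h)^3$. It remains to bound the sum of the failure probabilities over the other stages by a constant.

At such a stage, let $Q$ be the maximal active cube containing $x$. Since $|X-x|\le r_j<2\ell_Q$, failure implies $|\hat X_j-X|>\ell_Q$. If $Q$ is not the unit cube, its parent $R$ is inactive, so $c_0\ell_Q^2/(2r_j^2)>v_R$. By Lemma 2, the failure probability is at most

$$4e^{-v_R}\exp\{-c_0\ell_Q^2/(2r_j^2)\}+4e^{-c_04^j}.$$

If $Q$ is the unit cube, the same bound holds with $e^{-v_R}$ replaced by 1. For fixed $Q$, the factors $\exp\{-c_0\ell_Q^2/(2r_j^2)\}$ have a bounded sum over the stages with $r_j<2\ell_Q$. Summing next over $Q\ni x$ and using (6.10) completes the proof. ∎

**The estimator.** Let $K$ be a smooth compactly supported kernel with integral 1 and vanishing moments of orders $1,\ldots,\lceil m\rceil$. Take $G=D^\alpha K$ and $H=Nh^m$. By (6.3), $\sigma^2/(Hh^2)\le Ch^m$, and $H$ satisfies the condition of Lemma 3 for $N\ge N_0$.

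Let $C_1\Lambda$ be the bound on the expected cost in Lemma 4, and process $n=\lfloor N/(2C_1\Lambda)\rfloor$ units. By (6.3), $n\ge ch^{-2m-d}$. Put

$$\tilde g(x)=\frac1{nh^{d+|\alpha|}}\sum_{i=1}^n\Omega_iV_i(x).$$

Given $U$, the variables $\Omega$ and $V$ are independent. Integrating the bounds of Lemmas 3 and 4 against $f\le B$ gives, for $x\in\Gamma$,

$$\Big|E\,\Omega V(x)-\int G\Big(\frac{x-y}h\Big)f(y)\,dy\Big|\le Ch^{d+m},\qquad E\,\Omega^2V(x)^2\le Ch^d.$$

The integral, divided by $h^{d+|\alpha|}$, equals $\int K(z)D^\alpha f(x-hz)\,dz$. This is within $Ch^{m-|\alpha|}$ of $D^\alpha f(x)$. Hence the mean squared error of $\tilde g(x)$ is at most

$$Ch^{2(m-|\alpha|)}+\frac C{nh^{d+2|\alpha|}}\le Ch^{2(m-|\alpha|)}.$$

If more than $N$ readings would be needed, stop and put $\hat g=0$. Otherwise put $\hat g=\tilde g$. The costs of the units are independent, are bounded by $CH$, and have total expectation at most $N/2$. By Bernstein's inequality, the budget is exceeded with probability at most $e^{-cN/H}=\exp(-ch^{-m})$. This event adds at most $B^2\exp(-ch^{-m})\le Ch^{2m}$ to the risk. ∎

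### 6.4. Proof of Theorem 3

(a) We have $J\le J^*$, and $2^{(J^*-J)(2m+d)}\asymp\Lambda$ by (6.3). By (6.2),

$$\Lambda\le1+\sigma^2\mathcal E_{J^*}\le4^{J^*-J}\Lambda.$$

Hence $J^*-J$ is bounded if and only if $\sigma^2\mathcal E_{J^*}$ is bounded.

(b) The first assertion follows from (a). Let $a_j$ be $2^{-j(d-2)}$ times the number of dyadic cubes of side $2^{-j}$ that meet $\Gamma$. The average of $W_Q/w_Q$ over these cubes is $(a_j+\cdots+a_J)/a_j$. Bound the maximum in (2.1) by the sum and apply Jensen's inequality. Together with (6.1), this gives for every $J$

$$\frac34\sum_{j=0}^Ja_j\le\mathcal E_J\le\sum_{j=0}^Ja_j\Big(1+\log\frac{a_j+\cdots+a_J}{a_j}\Big).\tag{6.12}$$

If the upper box dimension exceeds $d-2$, the $a_j$ are unbounded and $\mathcal E(\Gamma)=\infty$. If it is less than $d-2$, they decay exponentially. The right side of (6.12) is then bounded, because $1+\log z\le2\sqrt z$.

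(c) Here $a_j\asymp2^{j(s+2-d)}$. By (6.12), $\mathcal E_J\asymp1$ when $s<d-2$, and $\mathcal E_J\asymp2^{J(s+2-d)}$ when $s>d-2$.

When $s=d-2$, (6.12) gives $\mathcal E_J\le CJ\log J$ for $J\ge2$. For the reverse inequality, take $J$ large and $j\le J/2$. Over the cubes of side $2^{-j}$, the ratios $W_Q/w_Q$ are at most $CJ$ by regularity, and their average is at least $cJ$. So a fixed fraction of them exceed $cJ/2$. The corresponding cubes have total volume at least $c4^{-j}$, and on them the integrand of (2.1) is at least $b_j=\frac124^j\log J$. Every $z\ge0$ satisfies $z\ge\frac34\sum_jb_j1\{z\ge b_j\}$. Hence $\mathcal E_J\ge cJ\log J$.

The table now follows from (6.3), the relation $J\asymp\log N$, and part (a). ∎

### 6.5. Proof of Theorem 4

Take $h=\bar h_N$, so that $Nh^{2m+d}\asymp n_*$ and $\sigma^2\le Nh^{2m+2}$. Inequality (6.8) and Lemma 3 hold for any $h\le1$.

For a nonsequential design, $\tau$ is independent of the readings. Thus $\pi(y)\le E\tau/n_*\le1/n_*$ for all $y$. The divergence in (6.8) is bounded, and the lower bound follows as before.

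For the upper bound, omit the screening and apply Lemma 3 to every unit. This design is nonsequential. The last part of Section 6.3 applies with $\Omega=1$ and with $n_*$ in place of $\Lambda$. ∎

### 6.6. Proof of Theorem 5

Write $h=h_N$. All stochastic orders below are uniform over the model, and constants in the upper bound may depend on $\kappa$. Since $\mathcal E_J$ is monotone, dividing the budget by a constant increases the bandwidth (2.2) by at most a constant factor.

Spend half of the budget on estimating $f$ over the unit cube. By Theorem 2 and (6.3), the mean squared error at each point is at most $CN^{-2a_0}$, where $a_0=m/(2m+d+2)$. Let $x_0$ maximize the estimate over a grid of mesh $\delta=N^{-a_0/(d+4)}$. The largest error on the grid is $O_P(\delta^{-d/2}N^{-a_0})=o_P(\delta^2)$. The grid point nearest to $\mu_f$ has density at least $f(\mu_f)-C\delta^2$. The definition of $\mathcal M_\kappa$ then gives $|x_0-\mu_f|=O_P(\delta)$.

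Divide the remaining budget equally among $k_0$ Newton steps. Given $x_k$, apply Theorem 2 to fresh units with $\Gamma=\{x_k\}$. This yields an estimate $\hat\gamma$ of the gradient with error $O_P(h^{m-1})$, and an estimate $\hat A$ of the Hessian with error $O_P(h^{m-2})$. Put $x_{k+1}=x_k-\hat A^{-1}\hat\gamma$. If this is undefined or outside the unit cube, put $x_{k+1}=x_k$.

The Hessian at $\mu_f$ is at most $-2\kappa I$, and the Hessian of $f$ is Hölder continuous with exponent $b=\min(1,m-2)$. Write $e_k=|x_k-\mu_f|$. If $e_k=O_P(\delta)$, the exceptional case has probability tending to zero, and Taylor's formula gives

$$e_{k+1}=O_P\big((\delta^b+h^{m-2})e_k+h^{m-1}\big).$$

By (6.3), $h^{m-1}=O(\delta)$, so the condition $e_k=O_P(\delta)$ persists. Also $\delta^b+h^{m-2}=O(N^{-a_1})$ for some $a_1>0$. After $k_0=\lceil1/a_1\rceil$ steps, the error is $O_P(N^{-1}+h^{m-1})=O_P(h^{m-1})$.

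For the lower bound, use the densities $f_0$ and $f_x$ of Section 6.2. Take $x$ to be the center of the cube, $\Gamma=\{x\}$ and $D^\alpha=\partial_1$. Their divergence is bounded under every design. Since $m>2$, $f_x$ tends to $f_0$ uniformly together with its first two derivatives. Both densities therefore belong to $\mathcal M_\kappa$ for small $\kappa$ and large $N$.

The mode of $f_0$ is $x$. The gradient of $f_x$ has a bounded Lipschitz constant, and its norm at $x$ is at least $\epsilon h^{m-1}$. The two modes are thus at least $ch^{m-1}$ apart, and the two-point inequality completes the proof. ∎

## References

[1] Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Proc. Winter Simulation Conference*, 3656–3667.

[2] Broadie, M., Du, Y. and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. *Management Sci.*, **57**, 1172–1194.

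[3] Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.*, **83**, 1184–1186.

[4] Chen, L., Li, J. and Qiao, M. (2017). Towards instance optimal bounds for best arm identification. *Proc. Conference on Learning Theory.*

[5] Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.*, **36**, 665–685.

[6] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, **44**, 2695–2725.

[7] Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

[8] van Es, B. and Gugushvili, S. (2008). Asymptotic normality of the deconvolution kernel density estimator under the vanishing error variance. arXiv:0807.3540.

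[9] Fan, J. (1990). Deconvolution with supersmooth distributions. Manuscript, Univ. of North Carolina. Published in *Canadian J. Statist.*, **20** (1992), 155–169.

[10] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

[11] Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, **35**, 36–72.

[12] Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. *SIAM/ASA J. Uncertain. Quantif.*, **7**, 497–525.

[13] Lee, J. C. H. and Valiant, P. (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. ACM–SIAM Symposium on Discrete Algorithms.* arXiv:1904.09228.

[14] Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, **63**, 1026–1043.

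[15] Steckley, S. G., Henderson, S. G., Ruppert, D., Yang, R., Apley, D. W. and Staum, J. (2016). Estimating the density of a conditional expectation. *Electron. J. Statist.*, **10**, 736–760.

[16] Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Ann. Statist.*, **8**, 1348–1360.

[17] Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission*, **26**, 31–37.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[19] Wang, Y., Baharav, T. Z., Han, Y., Jiao, J. and Tse, D. (2022). Beyond the best: estimating distribution functionals in infinite-armed bandits. *Advances in Neural Information Processing Systems*, **35**. arXiv:2211.01743.

[20] Replication counts for estimating a distribution of means. Preprint, arXiv:2612.50815.

[21] Where curvature matters in adaptive estimation of nested expectations. Preprint, arXiv:2612.50848.

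[22] Adaptive sampling and minimax inference for quantum link fidelity across sessions. Preprint, arXiv:2612.41514.
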